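# Randomized Generative Adversarial Networks Approach the Nash Equilibrium at a Sharp Rate Free of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Song and Liang (2025) formulated the generative adversarial network (GAN) as a randomized decision problem, with generators drawn from a posterior at inverse temperature $N$. Their main theorem asserts an asymptotic Nash equilibrium, without a rate, for sufficiently expressive generators with $O(N^\zeta)$ parameters, $\zeta<1$. We show that the rule selecting the discriminator in that theorem is inconsistent, and replace it by the fixed-point rule that their algorithm targets. For this rule, we remove both the capacity and the dimension requirements. Suppose the generator has a $k$-dimensional input, hidden features with mean-square Lipschitz constant $\Lambda$, and a Gaussian prior on its output layer. The equilibrium is approached for all such generators and all data densities if and only if $\Lambda^k=o(N)$. This covers He-scaled ReLU networks of arbitrary depth and width. For periodic Barron densities of smoothness $s\le k/2$, the worst-case error has the exact order $\min\{1,\Lambda^k/N\}^{2s/k}$, under both the minimax and the non-saturating loss. We also give a mode coverage bound that does not deteriorate as the mode becomes rare.

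## 1. Introduction

A GAN (Goodfellow et al., 2014) learns a distribution through a game between a generator and a discriminator. A common failure is mode collapse, in which the generator misses part of the data distribution. Kim, Song and Liang (2025), hereafter KSL, proposed to avoid it by drawing the generator from a posterior distribution indexed by the discriminator. Their Theorem 2.1 states that this yields a Nash equilibrium as $N\to\infty$. It assumes that both players have enough capacity, that the prior density is bounded above, and that the generator has $O(N^\zeta)$ parameters for some $\zeta<1$.

Since $N$ is the training sample size, the last assumption excludes overparameterized generators. In this paper, we find the condition that should replace it and the rate at which the equilibrium is approached.

**Our contribution.** There are three parts.

(i) The theorem of KSL is false as stated (Proposition 2.1). Its fixed-point version has a unique generator distribution, which obeys a nonasymptotic error bound and a multiplicative coverage bound (Theorem 2.2).

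(ii) For generators with a Gaussian output layer, the assumptions on generator capacity and dimension can be replaced by $\Lambda^k=o(N)$, and this threshold is sharp (Theorem 3.1).

(iii) Our main result gives matching upper and lower bounds for the error over Barron classes, with no logarithmic gap and no dependence on the number of parameters (Theorem 3.2). The key step is to determine how far one must move from the prior to produce a single Fourier mode.

**Related Works.** Mixed strategies for GANs were studied by Arora et al. (2017), who used mixtures of nearly constant generators, and by Hsieh et al. (2019). Saatchi and Wilson (2017) placed posteriors on both players. The closest quantitative result we know is Theorem 1 of Domingo-Enrich et al. (2020). For smooth games on compact manifolds, with both players regularized by entropy, it bounds the equilibrium error through the volume of small parameter balls. At inverse temperature $N$ this is of order $\dim(\theta)\log N/N$, which is uninformative when $\dim(\theta)\ge N$. Lu (2023) analyzed dynamics converging to such equilibria. We know of no earlier rate for this posterior that is uniform over network sizes.

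Biau et al. (2020) and Puchkin et al. (2024) studied a different quantity, the sampling error of a single fitted generator. Zhong et al. (2019) obtained multiplicative mode coverage by boosting, with a constant factor well below one. Our factor tends to one. The sources of the techniques we borrow are named where they are used.

Section 2 sets up the game and corrects the decision rule. Section 3 states the convergence results, Section 4 applies them to ReLU networks, and Section 5 concludes. All proofs of the numbered results are in the supplement.

## 2. A Fixed-Point Formulation for the Randomized GAN

### 2.1 Mixed Strategy Minimax Game

Let $P$ be the data distribution on $\mathcal X$. Let $P_\theta$ be the output distribution of the generator, measurable in $\theta$, and let $q$ be a proper prior. For a distribution $\rho$ of generators, put $P_\rho=\int P_\theta\,\rho(d\theta)$. We write $Qh=\int h\,dQ$.

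As in the theorem of KSL, the objective is the population one and the discriminator is unrestricted. Thus $D$ ranges over measurable maps $\mathcal X\to[0,1]$, and the game is
$$
\min_\rho\max_D\mathcal J(D;\rho),\qquad \mathcal J(D;\rho)=P\log D+P_\rho\log(1-D).
$$
Define
$$
\Delta(P,Q)=\max_D\{P\log(2D)+Q\log(2(1-D))\}. \tag{1}
$$
The maximizer is $D=dP/d(P+Q)$, and $\Delta$ is twice the Jensen–Shannon divergence (Goodfellow et al., 2014). If $P,Q$ have densities $p,g$, then Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$
\tfrac14\|P-Q\|_1^2\le\Delta(P,Q)\le\int\frac{(p-g)^2}{p+g}\le\|P-Q\|_1 . \tag{2}
$$
Also $\Delta\le\log4$.

We call $\Delta(P,P_\rho)=\max_D\mathcal J(D;\rho)+\log4$ the *equilibrium error* of $\rho$. Its vanishing is the criterion for a Nash equilibrium in Lemma 2.1 of KSL. At the pair $(D\equiv1/2,\rho)$, neither player can gain more than this error by deviating. By Pinsker's inequality, the best response to $\rho$ satisfies $\int(D-1/2)^2d(P+P_\rho)\le\Delta(P,P_\rho)/2$.

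### 2.2 Failure of the Maximization Rule

Given $D$, the posterior of the generator is
$$
\pi_D(d\theta)\propto\exp\{NP_\theta\phi_3(D)\}\,q(d\theta),
$$
whenever it can be normalized. Here $\phi_3(D)=-\log(1-D)$ is the minimax loss and $\phi_3(D)=\log D$ is the non-saturating loss. We use the minimax loss unless stated otherwise.

Equations (6)–(7) of KSL choose a maximizer $\tilde D_N$ of $U_N(D)=\mathcal J(D;\pi_D)$ and return $\tilde\pi_N=\pi_{\tilde D_N}$.

**Proposition 2.1.** *Fix $(P_\theta)$ and $q$. Let $h^*$ be a bounded function for which $P_\theta h^*$ is not $q$-almost surely constant. Let $P=P_{\pi^*}$, where $\pi^*\propto e^{P_\theta h^*}q$. If $\tilde D_N$ maximizes $U_N$ to within $o(1/N)$, then*
$$
\liminf_{N\to\infty}\|P-P_{\tilde\pi_N}\|_1>0 .
$$

For example, take $P_\theta=\mathrm{Bernoulli}(\theta)$, $q$ uniform on $[0,1]$, and $P=\mathrm{Bernoulli}(3/4)$. The generator has one parameter and represents every distribution on $\{0,1\}$, and the prior density is bounded. Exact maximizers exist. All hypotheses of Theorem 2.1 of KSL hold, but the equilibrium error does not tend to zero.

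### 2.3 Mixed Strategy Nash Equilibrium

The algorithm of KSL does not maximize $U_N$. It solves their mean field equation (10), in which the posterior is held fixed while the objective is differentiated. For an unrestricted discriminator, the corresponding condition is
$$
\pi=\pi_D,\qquad D=\frac{dP}{d(P+P_\pi)} . \tag{3}
$$
Define the following analogue of the index of resolvability of Barron and Cover (1991):
$$
R_N(P)=\inf_\rho\Big\{\Delta(P,P_\rho)+\frac1N\mathrm{KL}(\rho\|q)\Big\}. \tag{4}
$$

**Theorem 2.2.** *For every $P$, $(P_\theta)$, $q$ and $N\ge1$, the following hold.*

*(i) System (3) has a solution. Its generator distribution $\pi_N$ is unique and is the unique minimizer in (4). In particular, $\Delta_N:=\Delta(P,P_{\pi_N})\le R_N(P)$.*

*(ii) For every measurable $A$ with $P(A)>0$,*
$$
P_{\pi_N}(A)\ge\big\{1-2R_N\big(P(\cdot\mid A)\big)\big\}P(A).
$$

Part (i) is the usual variational description of an entropy-regularized equilibrium, here without regularity assumptions. The factor in part (ii) depends on the shape of the mode $A$ but not on its probability.

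The non-saturating loss corresponds to $\Delta'(P,Q)=2\,\mathrm{KL}(\frac{P+Q}2\|P)$. Up to normalization, this is the softened reverse KL divergence of Shannon et al. (2020).

**Corollary 2.3.** *Let $\phi_3(D)=\log D$ and suppose $\Delta'(P,P_q)<\infty$. Then (3) has a solution, and its generator distribution is the unique minimizer of $\Delta'(P,P_\rho)+\mathrm{KL}(\rho\|q)/N$. Moreover,*
$$
\tfrac16\Delta(P,Q)\le\Delta'(P,Q)\le\tfrac12\chi^2(Q\|P). \tag{5}
$$

**Remark 1.** Conditioning $q$ on $E=\{\theta:\Delta(P,P_\theta)\le1/N\}$ gives $R_N(P)\le\{1-\log q(E)\}/N$. If $q(E)\ge N^{-C\dim(\theta)}$, this is the familiar order $\dim(\theta)\log N/N$. That argument needs individual generators close to $P$. The arguments of the next section do not.

## 3. Network Generators and Their Convergence

### 3.1 The Generator Class

Fix a latent distribution $\gamma$ on $\mathbb R^k$ with a bounded density, for example uniform or Gaussian. Consider
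$$
G_\theta(z)=b+W\psi_\omega(z),\qquad z\sim\gamma,\qquad\theta=(\omega,W,b).
$$
The jointly measurable map $\psi_\omega:\mathbb R^k\to\mathbb R^m$ comprises all hidden layers. Under the prior, $\omega$, $W$ and $b$ are independent, $W\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1)$ entries, and the law of $\omega$ is arbitrary. We treat two cases.

- *Euclidean case:* $\mathcal X=\mathbb R^d$ and $b\sim\mathcal N(0,I_d)$.
- *Periodic case:* $\mathcal X=(\mathbb R/2\pi\mathbb Z)^d$, $b$ is uniform, and the output is reduced modulo $2\pi$. Densities are taken with respect to the uniform distribution, which equals $P_q$.

For $\Lambda\ge1$, let $\mathcal G(\Lambda)$ consist of all such generators, together with their priors, for which
$$
\mathbb E|\psi_\omega(0)|^2\le\Lambda^2,\qquad \mathbb E|\psi_\omega(z)-\psi_\omega(z')|^2\le\Lambda^2|z-z'|^2\quad\text{for all }z,z'. \tag{6}
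$$
Neither $m$ nor the dimension of $\omega$ is restricted.

### 3.2 Convergence Analysis

**Theorem 3.1.** *Consider the Euclidean case.*

*(i) Let $P$ have a Lebesgue density. For any sequence of generators in $\mathcal G(\Lambda_N)$ with $m_N$ features such that*
$$
\min\{\Lambda_N^k,\ m_N\log(2\Lambda_N)\}=o(N),
$$
*we have $\Delta_N\le R_N(P)\to0$.*

*(ii) Suppose that $\gamma$ has bounded support, that the density of $P$ satisfies $\sqrt p\in H^1(\mathbb R^d)$, and that $\mathrm{KL}(P\|\mathcal N(0,I_d))<\infty$. There is $C=C(P,\gamma)$ such that every generator in $\mathcal G(\Lambda)$ satisfies*
$$
\Delta_N\le R_N(P)\le C\min\Big\{\Big(\frac{\Lambda^k}N\Big)^{2/(k+2)},\ \frac{m\log(2\Lambda N)}N\Big\}.
$$

*(iii) If $\Lambda_N^k/N\not\to0$, there are a fixed Gaussian $P$ and generators in $\mathcal G(\Lambda_N)$ for which $\Delta_N\not\to0$.*

Under the growth condition in (i), Theorem 2.2(ii) shows that a mode with any fixed conditional density receives at least a fraction $1-o(1)$ of its true probability. This holds even if that probability decreases arbitrarily fast with $N$.

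In the periodic case we can identify the exact rate. For $s,B>0$ and $0<\alpha<1$, let $\mathcal B^s$ be the spectral Barron class of densities with
$$
p\ge\alpha,\qquad\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|\xi|^s|\hat p(\xi)|\le B .
$$

**Theorem 3.2.** *Consider the periodic case with either choice of $\phi_3$, and let $\pi_N$ solve (3). If $0<s\le k/2$, there are $c,C>0$, depending only on $(\gamma,d,s,B,\alpha)$, such that for all $N\ge1$ and $\Lambda\ge1$,*
$$
c\min\Big\{1,\frac{\Lambda^k}N\Big\}^{2s/k}\le\ \sup_{\mathcal G(\Lambda)}\ \sup_{P\in\mathcal B^s}\Delta(P,P_{\pi_N})\ \le C\min\Big\{1,\frac{\Lambda^k}N\Big\}^{2s/k}.
$$

The exponent involves the latent dimension $k$ and not the data dimension $d$. At $s=k/2$ the rate is $\Lambda^k/N$, so $\Lambda^k$ takes the place of $\dim(\theta)\log N$.

The theorems rest on three lemmas. Let $q_0$ be the prior of $(\omega,W)$. The first lemma is an entropy form of a Gaussian small-ball estimate; compare Kuelbs and Li (1993).

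**Lemma 3.1 (Cost of concentration).** *Let $K\subset\mathbb R^k$ be a cube and $0<\epsilon\le1$. For every generator in $\mathcal G(\Lambda)$, there is a law $\rho_0$ of $(\omega,W)$, invariant under $W\mapsto-W$, such that*
$$
\mathbb E_{\rho_0}\int_K|W\psi_\omega|^2d\gamma\le\epsilon^2,\qquad \mathrm{KL}(\rho_0\|q_0)\le C_{K,d}\min\{(\Lambda/\epsilon)^k,\ m\log(2\Lambda/\epsilon)\}.
$$

Mixing generators concentrated at scale $1/|\xi|$ with the prior produces a wave of frequency $\xi$ at a cost linear in its amplitude. This is not enough for Theorem 3.2. The next two lemmas show that the worst-case cost is quadratic, up to an additive constant.

**Lemma 3.2 (Cost of one frequency).** *Consider the periodic case. For every generator in $\mathcal G(\Lambda)$, $\xi\in\mathbb Z^d\setminus\{0\}$, $0<a\le1/6$ and $\beta\in\mathbb R$, there is $\rho$ such that $P_\rho$ has density $1+a\cos(\xi\cdot x+\beta)$ and*
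$$
\mathrm{KL}(\rho\|q)\le2+C_\gamma(\Lambda|\xi|)^ka^2 .
$$

**Lemma 3.3 (Matching lower bound).** *Let $\Lambda\ge1$, $0<a\le1$, and $\xi\in\mathbb Z^d$ with $|\xi|^2\ge2^{k+1}\log(16/a)$. In either case, there is a generator in $\mathcal G(\Lambda)$ such that, for every $\rho$,*
$$
P_\rho\cos(\xi\cdot x)\ge a/4\quad\Longrightarrow\quad\mathrm{KL}(\rho\|q)\ge c_\gamma(\Lambda|\xi|)^ka^2 ,
$$
*where $c_\gamma>0$ depends only on $\gamma$.*

**Remark 2.** Suppose (3) is solved, for the minimax loss, with an estimate $\hat P$ in place of $P$, giving $\hat\pi_N$. Since $\sqrt\Delta$ is a metric (Endres and Schindelin, 2003),
$$
\Delta(P,P_{\hat\pi_N})\le2\Delta(P,\hat P)+2R_N(\hat P)\le6\Delta(P,\hat P)+4R_N(P).
$$
Our upper bounds for this loss are bounds on $R_N(P)$. They therefore persist with estimated data, up to the error of $\hat P$.

## 4. Examples

Consider a ReLU network with $J$ hidden layers of widths $m_1,\dots,m_J$. Put $m_0=k$, $\psi^{(0)}(z)=z$ and $\psi^{(j)}=(V_j\psi^{(j-1)}+c_j)_+$. Let the entries of $V_j$ and $c_j$ be independent centered Gaussians with variances $v_j$ and $\sigma_j^2$.

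For a centered Gaussian pair $(X,X')$, symmetry and the inequality $(X_+-X'_+)^2+(X_--X'_-)^2\le(X-X')^2$ give $\mathbb E(X_+-X'_+)^2\le\frac12\mathbb E(X-X')^2$. Hence
$$
\begin{aligned}
\mathbb E|\psi^{(j)}(z)-\psi^{(j)}(z')|^2&\le\tfrac12m_jv_j\,\mathbb E|\psi^{(j-1)}(z)-\psi^{(j-1)}(z')|^2,\\
\mathbb E|\psi^{(j)}(0)|^2&=\tfrac12m_j\{v_j\mathbb E|\psi^{(j-1)}(0)|^2+\sigma_j^2\}.
\end{aligned}\tag{7}
$$

### 4.1 He Prior

Use the scaling of He et al. (2015): $v_j=2/m_{j-1}$ and $\psi_\omega=(2/m_J)^{1/2}\psi^{(J)}$. Suppose $\sum_j\sigma_j^2\le2$, which allows zero hidden biases. By (7), the generator belongs to $\mathcal G(\sqrt2)$ for every depth and all widths.

Thus $\Delta_N\to0$ for every data density on $\mathbb R^d$, uniformly over all these architectures. In the periodic case, $\Delta_N\le CN^{-2s/k}$ on $\mathcal B^s$ for $s\le k/2$. The network may have width one, or exponentially many parameters in $N$.

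### 4.2 Standard Gaussian Prior

The synthetic experiments of KSL use the prior $\mathcal N(0,I)$ on all parameters. With $J$ hidden layers of width $m$ and $\psi_\omega=\psi^{(J)}$, (7) gives (6) with $\Lambda^2=m^J$. Theorem 3.1(i) then applies whenever $mJ\log(2m)=o(N)$.

This condition follows from $\dim(\theta)=O(N^\zeta)$ with $\zeta<1$. For fixed $J\ge2$ we have $\dim(\theta)\asymp m^2$, so it allows every $\zeta<2$.

## 5. Conclusion

Under the fixed-point rule, a randomized GAN approaches the equilibrium without any bound on its number of parameters. The worst-case rate is governed by the latent dimension and by the roughness of the features under the prior.

Our results concern the equilibrium itself and say nothing about the running time of a training algorithm. The lower bound is a worst case over $\mathcal G(\Lambda)$, and a particular architecture may do better. Exact rates on $\mathbb R^d$, for Hölder classes, and for $s>k/2$ remain open.

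# Supplementary Material

## S1. Theoretical Proofs

We use the Gibbs variational principle. If $0<\int e^\Psi dq<\infty$ and $\mathrm{KL}(\rho\|q)<\infty$, then
$$
\int\Psi\,d\rho-\mathrm{KL}(\rho\|q)\le\log\int e^\Psi dq. \tag{S1}
$$
Equality holds for $\rho\propto e^\Psi q$ when $\Psi$ is integrable under this law. Constants $c,C$ may change from line to line. They never depend on $N$, $\Lambda$ or the architecture.

### S1.1 Proof of Proposition 2.1

Write $h=-N\log(2(1-D))\ge-N\log2$. Then $\pi_D\propto e^{P_\theta h}q$ and
$$
N\{U_N(D)+\log4\}=NP\log(2D)-P_{\pi_D}h\le(P-P_{\pi_D})h, \tag{S2}
$$
because $4D(1-D)\le1$.

The function $\lambda(t)=\log\int e^{tP_\theta h^*}dq$ is strictly convex. For large $N$, the choice $h=h^*/2$ defines a discriminator with $N\log(2D)=N\log(2-e^{-h/N})=h+O(1/N)$ uniformly. For this choice, the left side of (S2) tends to
$$
c_*=\{\lambda'(1)-\lambda'(1/2)\}/2>0.
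$$

Let $\tilde h$ correspond to $\tilde D_N$, and write $\tilde\pi=\tilde\pi_N$. By near-maximality and (S2),
$$
(P-P_{\tilde\pi})\tilde h\ge c_*-o(1).
$$
Since $U_N(\tilde D_N)>-\infty$, both $P_{\tilde\pi}\tilde h$ and $\mathrm{KL}(\tilde\pi\|q)$ are finite. Two applications of (S1) give
$$
\begin{aligned}
P\tilde h-\mathrm{KL}(\pi^*\|q)&\le P_{\tilde\pi}\tilde h-\mathrm{KL}(\tilde\pi\|q),\\
P_{\tilde\pi}h^*-\mathrm{KL}(\tilde\pi\|q)&\le Ph^*-\mathrm{KL}(\pi^*\|q).
\end{aligned}
$$
Adding them yields $(P-P_{\tilde\pi})\tilde h\le(P-P_{\tilde\pi})h^*\le\|h^*\|_\infty\|P-P_{\tilde\pi}\|_1$, which proves the proposition.

In the Bernoulli example, the mean $e(t)$ of the density proportional to $e^{t\theta}$ on $[0,1]$ increases continuously from $0$ to $1$, with $e(0)=1/2$. Take $h^*(x)=t^*x$, where $e(t^*)=3/4$.

To see that maximizers exist, put $t=h(1)-h(0)$, so the right side of (S2) is $t\{3/4-e(t)\}$. On the nonempty set $\{U_N\ge-\log4\}$ we therefore have $e(t)\in[1/2,3/4]$. Each of the four logarithms in $U_N$ then has weight at least $1/4$. Hence this set is a compact subset of $(0,1)^2$, on which $U_N$ is continuous. ∎

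### S1.2 Proofs of Theorem 2.2 and Corollary 2.3

Let $\mu=P+P_q$. For $\rho\ll q$, let $p$ and $g_\rho$ be the $\mu$-densities of $P$ and $P_\rho$. Write $F(\rho)$ for $\Delta(P,P_\rho)$ in the minimax case and for $\Delta'(P,P_\rho)$ in the non-saturating case. In the latter case, the hypothesis gives $p>0$ $\mu$-a.e.

We have $F(\rho)=\int f(p,g_\rho)\,d\mu$, where, respectively,
$$
f(p,g)=p\log\frac{2p}{p+g}+g\log\frac{2g}{p+g},\qquad f(p,g)=(p+g)\log\frac{p+g}{2p}-g+p .
$$
Both functions are nonnegative, and both are continuous and convex in $g\ge0$. Their right derivative in $g$ is $\phi_3(1/2)-\phi_3(p/(p+g))$, with $0/0=0$. Put $\Phi(\rho)=F(\rho)+\mathrm{KL}(\rho\|q)/N$, which is finite at $q$.

*Step 1: $\Phi$ has a unique minimizer.* Following Csiszár (1975), use
$$
\mathrm{KL}(\rho\|q)+\mathrm{KL}(\rho'\|q)-2\,\mathrm{KL}\big(\tfrac{\rho+\rho'}2\big\|q\big)=\Delta(\rho,\rho')\ge\tfrac14\|\rho-\rho'\|_1^2 .
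$$
Together with the convexity of $F$, this shows that every minimizing sequence is Cauchy in total variation. By Fatou's lemma along a subsequence, its limit $\pi$ is a minimizer. The same display gives uniqueness.

*Step 2: the minimizer solves (3).* Put
$$
v=\frac{d\pi}{dq},\qquad D=\frac p{p+g_\pi},\qquad u=\phi_3(1/2)-\phi_3(D).
$$
Then $\log v\in L^1(\pi)$. Also $u\in L^1(P_\pi)$. In the minimax case this follows from $g_\pi|u|\le p+g_\pi$. In the other case it follows from $u\ge-\log2$ and $(P+P_\pi)u=F(\pi)<\infty$.

Let $q(E)>0$ and $\rho=q(\cdot\mid E)$. Since $P_\rho\le P_q/q(E)$, we have $\Phi(\rho)<\infty$. Along $\pi+t(\rho-\pi)$, the difference quotients of the convex integrands in $\Phi$ decrease as $t\downarrow0$, and they are integrable at $t=1$. Monotone convergence and minimality give
$$
0\le N\int u\,(g_\rho-g_\pi)\,d\mu+\int\log v\,\Big(\frac{d\rho}{dq}-v\Big)dq .
$$
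Both integrals lie in $[-\infty,\infty)$, so both are finite. Taking $\rho=q$ shows that $v>0$ $q$-a.e., that $\log v\in L^1(q)$, and that $u\in L^1(P_q)$.

Hence $\Gamma(\theta)=NP_\theta u+\log v(\theta)$ satisfies $\int_E\Gamma\,dq\ge q(E)\int\Gamma\,d\pi$ for every $E$. Thus $\Gamma\ge\int\Gamma\,d\pi$ $q$-a.e. Since $\pi$ and $q$ are equivalent, $\Gamma$ is constant $q$-a.e. This says that $\pi=\pi_D$.

*Step 3: every solution is the minimizer.* Let $(D,\pi)$ solve (3), and put $u=\phi_3(1/2)-\phi_3(D)$, so that $\pi\propto e^{-NP_\theta u}q$.

In the minimax case $u\le\log2$, so $\pi$ is equivalent to $q$, and $u\in L^1(P_\pi)$ as before. In the other case $u\ge-\log2$, and $u\in L^1(P_\pi)$ because $xe^{-Nx}$ is bounded on $[-\log2,\infty)$. In both cases $P+P_\pi$ is equivalent to $\mu$, so $u=\partial_gf(p,g_\pi)$ $\mu$-a.e.

For $\rho$ with $\mathrm{KL}(\rho\|q)<\infty$, (S1) gives
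$$
P_\rho u+\frac1N\mathrm{KL}(\rho\|q)\ge P_\pi u+\frac1N\mathrm{KL}(\pi\|q). \tag{S3}
$$
Convexity gives $F(\rho)\ge F(\pi)+P_\rho u-P_\pi u$. Therefore $\Phi(\rho)\ge\Phi(\pi)$.

*Step 4: coverage.* In the minimax case, $P_\pi u=\mathrm{KL}(P_\pi\|\frac{P+P_\pi}2)\ge0$. For any distribution $P'$, (1) and (S3) therefore imply
$$
P'\log(2D)\le\Delta(P',P_\rho)-P_\rho u\le\Delta(P',P_\rho)+\frac1N\mathrm{KL}(\rho\|q).
$$
Thus $P'\log(2D)\le R_N(P')$. For $P'=P(\cdot\mid A)$, Jensen's inequality gives
$$
1+\frac{P_\pi(A)}{P(A)}\ge P'(1/D)\ge2e^{-R_N(P')}\ge2-2R_N(P').
$$

*Step 5: inequality (5).* The upper bound follows from $\mathrm{KL}\le\chi^2$. For the lower bound, put $r=(p+g)/2$. Since KL dominates $\int(\sqrt r-\sqrt p)^2$,
$$
\Delta'(P,Q)\ge2\int(\sqrt r-\sqrt p)^2\ge\int\frac{(p-g)^2}{4(r+p)}\ge\frac16\int\frac{(p-g)^2}{p+g}.
$$
Now apply (2). ∎

### S1.3 Proof of Lemma 3.1

Let $\Sigma_\omega=\int_K\psi_\omega\psi_\omega^\top d\gamma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. By (6), $\mathbb E\operatorname{tr}\Sigma_\omega\le C\Lambda^2$.

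For $t>0$, define $\rho_0$ as follows. Draw $\omega$ from its prior, and then draw the rows of $W$ independently from $\mathcal N(0,(I+t\Sigma_\omega)^{-1})$. Put $H(t)=\mathbb E\sum_j\log(1+t\lambda_j)$. The formula for the Gaussian KL divergence gives $\mathrm{KL}(\rho_0\|q_0)\le dH(t)/2$. Moreover,
$$
\mathbb E_{\rho_0}\int_K|W\psi_\omega|^2d\gamma=d\,\mathbb E\sum_j\frac{\lambda_j}{1+t\lambda_j}\le\frac dt\min\{m,H(t)\}. \tag{S4}
$$
For $t=dm/\epsilon^2$, concavity gives $H(t)\le m\log(1+C\Lambda^2/\epsilon^2)$. This proves the bound involving $m$.

For the other bound, divide $K$ into at most $n$ cells of diameter at most $Cn^{-1/k}$, and choose a point in each. Let $S_\omega$ be the span of the values of $\psi_\omega$ at these points. The variational characterization of eigenvalues and (6) give
$$
\mathbb E\sum_{j>n}\lambda_j\le\mathbb E\int_K\operatorname{dist}(\psi_\omega(z),S_\omega)^2\gamma(dz)\le C\Lambda^2n^{-2/k}.
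$$
Taking $n=\lfloor j/2\rfloor$, and using the trace bound for $j=1$, we get $\mathbb E\lambda_j\le C\Lambda^2j^{-1-2/k}$. For $t=M^{1+2/k}/\Lambda^2$, Jensen's inequality yields
$$
H(t)\le\sum_{j\ge1}\log\{1+C(M/j)^{1+2/k}\}\le M\int_0^\infty\log(1+Cx^{-1-2/k})\,dx=C'M .
$$
The right side of (S4) is then at most $dC'\Lambda^2M^{-2/k}$. Choose $M=(dC')^{k/2}(\Lambda/\epsilon)^k$. Using the better of the two values of $t$ proves the lemma. ∎

We record a consequence. Given $0<\delta<1$, take $K$ with $\gamma(K^c)\le\delta/2$ and take $\epsilon^2=\delta^3/2$. The law $\nu$ of $W\psi_\omega(z)$ under $\rho_0\otimes\gamma$ is symmetric, and Markov's inequality gives
$$
\nu(|y|>\delta)\le\delta,\qquad\mathrm{KL}(\rho_0\|q_0)\le C_\delta\min\{\Lambda^k,\ m\log(2\Lambda)\}. \tag{S5}
$$

### S1.4 Proof of Lemma 3.2

Define
$$
Y(\omega,W)=\int e^{i\xi\cdot W\psi_\omega(z)}\gamma(dz).
$$
Fix a cube $K$ with $\gamma(K)\ge1/2$. Since $\Lambda|\xi|\ge1$, it can be divided into $M\le C_\gamma(\Lambda|\xi|)^k$ cells of diameter at most $1/(\Lambda|\xi|)$.

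*Step 1: a moment bound.* We claim that
$$
\mathbb E_{q_0}|Y|^{2n}\ge\Big(\frac n{36M}\Big)^n,\qquad n=1,\dots,M. \tag{S6}
$$
Let $z_1,\dots,z_n,z_1',\dots,z_n'$ be independent with law $\gamma$. Integrating out $W$ gives
$$
\mathbb E_{q_0}|Y|^{2n}=\mathbb E\exp\Big\{-\frac{|\xi|^2}2\Big|\sum_{j=1}^n\big(\psi_\omega(z_j)-\psi_\omega(z_j')\big)\Big|^2\Big\}. \tag{S7}
$$
This is the Gaussian identity behind the sine-Gordon representation of a neutral gas; see Fröhlich (1976).

The integrand is positive, so we may restrict the expectation to an event. Let $\mathcal E$ be the event that all points lie in $K$ and that the two samples have the same count in every cell. There are $\binom{M+n-1}n\le(2eM/n)^n$ count vectors, and their probabilities sum to $\gamma(K)^n$. By Cauchy–Schwarz,
$$
\Pr(\mathcal E)\ge4^{-n}\Big(\frac n{2eM}\Big)^n .
$$

Condition on any assignment of the $2n$ points to cells that realizes $\mathcal E$. Reorder the second sample so that $z_j$ and $z_j'$ share a cell; this does not change the sum in (S7). Given also $\omega$, the $n$ differences are independent and symmetric, so the cross terms have mean zero.

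Averaging over $\omega$ and using (6), the conditional mean of the exponent in (S7) is at least $-n/2$. Jensen's inequality gives $\mathbb E_{q_0}|Y|^{2n}\ge e^{-n/2}\Pr(\mathcal E)$. Since $8e^{3/2}<36$, (S6) follows.

*Step 2: tilting the prior.* Take $n=\lceil36Ma^2\rceil\le M$, so that $\mathbb E_{q_0}|Y|^{2n}\ge a^{2n}$. Let $\rho_1\propto|Y|^{2n}q_0$ and $\bar a=\mathbb E_{\rho_1}|Y|$. Lyapunov's inequality gives $\bar a\ge(\mathbb E_{q_0}|Y|^{2n})^{1/(2n)}\ge a$. By Jensen's inequality,
$$
\mathrm{KL}(\rho_1\|q_0)=2n\,\mathbb E_{\rho_1}\log|Y|-\log\mathbb E_{q_0}|Y|^{2n}\le2n\log(\bar a/a).
$$

*Step 3: aligning the phase.* Given $(\omega,W)\sim\rho_1$, draw $b$ from the density $1+\cos(\xi\cdot b+\beta+\arg Y)$, and call the joint law $\rho_2$. This adds at most $\log2$ to the KL divergence. Given $(\omega,W)$, the output has density
$$
1+\operatorname{Re}\{e^{i(\xi\cdot x+\beta+\arg Y)}\,\overline Y\}=1+|Y|\cos(\xi\cdot x+\beta).
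$$
So $P_{\rho_2}$ has density $1+\bar a\cos(\xi\cdot x+\beta)$.

Put $\tau=a/\bar a$ and $\rho=\tau\rho_2+(1-\tau)q$. Then $P_\rho$ has the required density. By convexity,
$$
\mathrm{KL}(\rho\|q)\le2n\tau\log(1/\tau)+\log2\le n+1\le2+36Ma^2 .\qquad∎
$$

### S1.5 Proof of Lemma 3.3

*Step 1: the features.* Let $(\chi_j)_{j\in\mathbb Z^k}$ be the piecewise linear hat functions of the standard Kuhn triangulation of $\mathbb R^k$. They satisfy $\chi_j\ge0$, $\sum_j\chi_j=1$ and $\sum_jj\chi_j(y)=y$. On a unit lattice cube, only the hats of its $2^k$ vertices are nonzero.

Hence the $\ell^2$-valued map $\chi=(\chi_j)$ satisfies $2^{-k}\le|\chi|^2\le1$. By periodicity of the triangulation, it has a finite Lipschitz constant $C_k$. For $y,y'$ in the same cube $i+[0,1]^k$,
$$
|y-y'|=\Big|\sum_j(j-i)\{\chi_j(y)-\chi_j(y')\}\Big|\le(k2^k)^{1/2}|\chi(y)-\chi(y')| . \tag{S8}
$$

Put
$$
L^2=2^{k+1}\log(16/a),\qquad\ell=\frac{C_kL}{\Lambda|\xi|},\qquad M=(\Lambda|\xi|)^k .
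$$
Choose finitely many cells $K_i=\ell(i+[0,1)^k)$ whose union $K$ has $\gamma(K^c)\le a/16$. Define deterministic features
$$
\psi(z)=\frac L{|\xi|}\,\chi(z/\ell),
$$
keeping only the coordinates indexed by vertices of these cells. Then $\psi$ is $\Lambda$-Lipschitz and $|\psi|\le1$, so (6) holds.

*Step 2: an exponential moment bound.* Under the prior, $X(z)=\xi\cdot W\psi(z)$ is a centered Gaussian field with variance at least $2\log(16/a)$ on $K$. Fix $b$ and put
$$
S_i=\int_{K_i}\cos\{\xi\cdot b+X(z)\}\,\gamma(dz).
$$
The variance bound gives $\sum_i\mathbb ES_i\le a/16$. Since $\gamma$ has a bounded density, $|S_i|\le CL^k/M$. By (S8),
$$
\mathbb ES_i^2\le\mathbb E\Big|\int_{K_i}e^{iX}d\gamma\Big|^2\le\iint_{K_i^2}e^{-c\Lambda^2|\xi|^2|z-z'|^2}\gamma(dz)\gamma(dz')\le\frac{C\gamma(K_i)}M .
$$

Distinct cells whose indices agree modulo $2$ share no vertex. Thus the $S_i$ are independent within each of $2^k$ classes. As in Janson (2004), apply Hölder's inequality across the classes. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
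$$
\log\mathbb E\exp\Big\{t\sum_i(S_i-\mathbb ES_i)\Big\}\le2^kt^2\sum_i\operatorname{Var}S_i\le\frac{Ct^2}M,\qquad0\le t\le\frac{cM}{L^k}.
$$
The function $S(\theta)=P_\theta\cos(\xi\cdot x)$ is at most $\sum_iS_i+a/16$. Integrating over $b$ gives $\log\int e^{tS}dq\le ta/8+Ct^2/M$ in the same range of $t$.

*Step 3: conclusion.* If $\int S\,d\rho\ge a/4$, then (S1) gives
$$
\mathrm{KL}(\rho\|q)\ge ta/8-Ct^2/M.
$$
The quantity $aL^k$ is bounded over $0<a\le1$. We may therefore take $t=\eta aM$ for a sufficiently small $\eta=\eta(\gamma)>0$, which yields $\mathrm{KL}(\rho\|q)\ge\eta a^2M/16$. ∎

### S1.6 Proof of Theorem 3.1

(i) Fix $\eta>0$. Choose $P'$ with a bounded, compactly supported density and $\|P-P'\|_1\le\eta$. Take $\rho_0$ and $\nu$ from (S5), and draw $b\sim P'$ independently. The resulting $\rho$ has $P_\rho=P'*\nu$.

By continuity of translations in $L^1$, we can choose $\delta$, depending only on $P'$ and $\eta$, so that $\|P'*\nu-P'\|_1\le\eta$. By (2),
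$$
R_N(P)\le2\eta+\frac{C_\delta\min\{\Lambda_N^k,m_N\log(2\Lambda_N)\}+\mathrm{KL}(P'\|\mathcal N(0,I_d))}N .
$$
Let $N\to\infty$ and then $\eta\to0$.

(ii) Apply Lemma 3.1 with $K$ containing the support of $\gamma$, and draw $b\sim P$ independently. By (2), the translate $P^y$ of $P$ by $y$ satisfies
$$
\Delta(P,P^y)\le2\|\sqrt p-\sqrt p(\cdot-y)\|_2^2\le2\|\nabla\sqrt p\|_2^2\,|y|^2 .
$$
Convexity of $\Delta$ now gives
$$
R_N(P)\le C\epsilon^2+\frac CN\min\{(\Lambda/\epsilon)^k,\ m\log(2\Lambda/\epsilon)\}.
$$
Take $\epsilon=N^{-1/2}$ for the second bound. For the first, take $\epsilon=(\Lambda^k/N)^{1/(k+2)}$ if $\Lambda^k\le N$, and use $R_N(P)\le\log4$ otherwise.

(iii) Suppose $\Lambda_N^k\ge\delta N$ along a subsequence. Fix $\xi$ large enough that Lemma 3.3 applies with $a=1$ and that $c_\gamma\delta|\xi|^k>\log4$. Use the generators of that lemma and $P=\mathcal N(0,|\xi|^{-2}I_d)$.

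Theorem 2.2 gives $\mathrm{KL}(\pi_N\|q)\le N\log4$. Hence $P_{\pi_N}\cos(\xi\cdot x)<1/4$ along the subsequence, whereas $P\cos(\xi\cdot x)=e^{-1/2}$. Thus $\|P-P_{\pi_N}\|_1\ge1/3$ there, and (2) completes the proof. ∎

### S1.7 Proof of Theorem 3.2

Since $p\ge\alpha$ and $P_q$ is uniform, Corollary 2.3 applies. Let $F$ be as in Section S1.2. For either loss, minimality of $\pi_N$, together with (2) and (5), gives
$$
\tfrac16\Delta(P,P_{\pi_N})+\frac{\mathrm{KL}(\pi_N\|q)}N\le F(\rho)+\frac{\mathrm{KL}(\rho\|q)}N\le\chi^2(P_\rho\|P)+\frac{\mathrm{KL}(\rho\|q)}N \tag{S9}
$$
for every $\rho$. Put $T=\max\{1,N^{1/k}/\Lambda\}$, so that the claimed order is $T^{-2s}$.

*Upper bound.* Write
$$
p(x)=1+\sum_{\xi\ne0}c_\xi\cos(\xi\cdot x+\beta_\xi),\qquad c_\xi=|\hat p(\xi)|.
$$
Let $p_T$ be the truncation to $|\xi|\le T$, so $\|p-p_T\|_\infty\le BT^{-s}$. Put $\eta=\alpha/4$, and fix $T_0\ge1$ with $BT_0^{-s}\le\eta/6$. If $T\le T_0$, the claim follows by taking $\rho=q$ in (S9). Assume $T>T_0$, so that $(\Lambda T)^k=N$.

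For $T_0<|\xi|\le T$, define
$$
w_\xi=\frac{\eta c_\xi|\xi|^s}B,\qquad a_\xi=\frac{B}{\eta|\xi|^s}\le\frac16,\qquad w=\sum_{T_0<|\xi|\le T} w_\xi\le\eta .
$$
Then
$$
p_T=(p_{T_0}-w)+\sum_{T_0<|\xi|\le T}w_\xi\{1+a_\xi\cos(\xi\cdot x+\beta_\xi)\},\qquad p_{T_0}-w\ge\alpha/2 .
$$
Lemma 3.2 realizes each density in braces by some $\rho_\xi$. Since $2s\le k$,
$$
\mathrm{KL}(\rho_\xi\|q)\le2+C\Lambda^k|\xi|^{k-2s}\le C\Lambda^kT^{k-2s}.
$$

For the low frequencies, apply (S5). The characteristic function $\hat\nu$ is real and is at least $1-(T_0+2)\delta$ on $\{|\xi|\le T_0\}$. Choose the constant $\delta$ so that $|1/\hat\nu(\xi)-1|\le\alpha/(2B)$ there. Define
$$
g(x)=1-w+\sum_{0<|\xi|\le T_0}\frac{c_\xi}{\hat\nu(\xi)}\cos(\xi\cdot x+\beta_\xi).
$$
Since $\sum c_\xi\le B$, we have $\|g-(p_{T_0}-w)\|_\infty\le\alpha/2$. Hence $0\le g\le C$. Also $\int g=1-w\ge3/4$ and $g*\nu=p_{T_0}-w$.

Let $\rho_{\rm low}$ draw $(\omega,W)$ from $\rho_0$ and, independently, $b$ from the density $g/(1-w)$. Then $\mathrm{KL}(\rho_{\rm low}\|q)\le C\Lambda^k$.

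For $\rho=(1-w)\rho_{\rm low}+\sum w_\xi\rho_\xi$, the density of $P_\rho$ is exactly $p_T$. By convexity of KL, the right side of (S9) is at most
$$
\frac{B^2T^{-2s}}\alpha+\frac{C\Lambda^kT^{k-2s}}N\le CT^{-2s}.
$$

*Lower bound.* For a large constant $C_1\ge1$, take
$$
\xi=(\lceil C_1T\rceil,0,\dots,0),\qquad a=\min\{B,1-\alpha,\tfrac12\}\,|\xi|^{-s},\qquad p(x)=1+a\cos(\xi\cdot x).
$$
Then $p\in\mathcal B^s$. Since $\log(16/a)$ grows only logarithmically in $|\xi|$, Lemma 3.3 applies once $C_1$ is large. Use the generator it provides.

Taking $\rho=q$ in (S9) and using $p\ge1/2$ gives $\mathrm{KL}(\pi_N\|q)\le Na^2$. On the other hand, for large $C_1$,
$$
c_\gamma(\Lambda|\xi|)^ka^2\ge c_\gamma C_1^kNa^2>Na^2 .
$$
Lemma 3.3 therefore forces $P_{\pi_N}\cos(\xi\cdot x)<a/4$, whereas $P\cos(\xi\cdot x)=a/2$. By (2),
$$
\Delta(P,P_{\pi_N})\ge a^2/64\ge cT^{-2s}.\qquad∎
$$
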